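# Distribution-Free Estimation of State Dependence in Short Binary Panels with Large Interactive Effects and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence in a binary panel may reflect state dependence, individual effects or serially correlated errors. Gao, Bergsma and Yao showed that large individual effects allow the dynamic parameter of a probit model to be estimated when the errors are independent and the initial state is known. We show that large effects solve a much harder problem. The effects may have any dimension $r$ and multiply unknown time factors. The joint law of the errors is unknown, the initial condition is not modelled, and the covariates may depend on the effects and on all past outcomes. With $r+3$ periods and effects of scale $\sigma$, the minimax rate for the dynamic parameter is $(\sigma^r/n)^{1/2}+\sigma^{-1}$. An explicit estimator attains it and is asymptotically normal when the first term dominates. The rate would be the same if the error law, the factors and the initial condition were known and there were no feedback. For an additive effect, three periods suffice if the feedback omits the first outcome. Neither the third period nor this restriction can be dropped.

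## 1 Introduction

Binary outcomes in panel studies are usually persistent, and the main question is whether the persistence is causal. Suppose that $n$ independent and identically distributed individuals are followed for a fixed number $T$ of periods, and that
$$
d_{it}=I(f_t'\tau_i+\gamma d_{i,t-1}+x_{it}'\beta+\epsilon_{it}>0),\qquad 2\le t\le T. \tag{1}
$$
We observe $d_{it}$ and the $k\times1$ covariates $x_{it}$ for $1\le t\le T$. The individual effects $\tau_i\in\mathbb R^r$ and the factors $f_t\in\mathbb R^r$ are unknown. The usual additive effect has $r=1$ and $f_t=1$, while $f_t=(1,t)'$ gives each individual a trend.

The parameter $\gamma$ measures what Heckman (1981) called true state dependence. There are four obstacles to estimating it. The effects are correlated with the covariates. The errors have an unknown law and may be serially dependent. The process started before the sample did. Finally, past outcomes may feed back into the covariates.

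Existing methods for short panels remove only some of these obstacles. Even with known independent errors and an additive effect, point identification can fail (Honoré and Tamer, 2006; Chamberlain, 2010). Honoré and Kyriazidou (2000) and Honoré and Weidner (2025) need serially independent errors and no feedback, and the latter need logistic errors. Khan, Ponomareva and Tamer (2023) and Gao and Wang (2024) allow stationary serial dependence and obtain identified sets; see also Chesher, Rosen and Zhang (2026) and Botosaru, Loh and Muris (2026). Under heterogeneous feedback, even the logit model can be unidentified (Bonhomme, Dano and Graham, 2023, 2025). Honoré and Lewbel (2002) obtain a parametric rate from instruments and a regressor that has large support and is conditionally independent of the effects. For $r>1$, available methods include those for long panels (Chen, Fernández-Val and Weidner, 2021) and for logit models with suitable known designs (Dano, Honoré and Weidner, 2025).

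Gao, Bergsma and Yao (2014) took a different route. They let the scale $\sigma$ of an additive effect diverge, so that its density is almost flat where outcomes can change. The ratio of the counts of the patterns $10$ and $01$ then estimates a known function of $\gamma$, with error of order $(\sigma/n)^{1/2}$ when $\sigma\asymp\sqrt n$. They assume independent normal errors, no feedback and $d_{i0}=0$. These assumptions matter. In a stationary panel the two patterns are equally likely, and their estimator tends to zero whatever $\gamma$ is.

This paper shows that large effects remove all four obstacles together, for every $r$ and at no cost in rate. We know of no earlier estimator that is consistent in this generality. Two facts drive the result. First, certain response patterns cannot be produced by the effects alone, so an individual who shows one must have $\tau_i/\sigma$ near zero. From then on, that individual's covariates are almost sequentially randomised. Second, with an additive effect, the flows into and out of a state obey a linear identity that state dependence displaces and serial correlation does not.

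The price is that the effects must be large and that the covariates must vary continuously, one of them enough to offset $\gamma$. We show that neither large effects nor covariate variation can be dispensed with. The least possible number of periods is determined only for $r=1$.

Several tools are borrowed. Reading state dependence from the effect of a lagged covariate goes back to Chamberlain (1985). Offsetting an endogenous dummy by a covariate shift is the device of Vytlacil and Yildiz (2007). We use the g-formula of Robins (1986), doubly robust scores (Bang and Robins, 2005), cross-fitting (Chernozhukov et al., 2018) and average derivatives (Powell, Stock and Stoker, 1989). The three-period argument is related to the static flow ratio of Magnac (2004), to bunching estimators (Saez, 2010) and to negative control outcomes (Sofer et al., 2016).

Section 2 gives the identities, the estimators and their properties. Section 3 gives the lower bounds, and Section 4 verifies the conditions in two examples. The proofs are in the Appendix.

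## 2 Estimation methods

We drop the index $i$ and write $H_t=(d_1,x_1,\dots,d_t,x_t)$ and $\eta_t=f_t'\tau+\epsilon_t$. The covariate $x_t$ lies in the box $[-b_t,b_t]^k$. As the scale of the errors is unknown, we set $\beta_1=1$ and estimate $\theta=(\gamma,\beta_2,\dots,\beta_k)'$. Let $e$ be the first unit vector. We assume $\|\beta\|\le C$ and $|\gamma|\le\bar\gamma$, where $0<\bar\gamma<2b_T$.

The whole population, including $\sigma\ge1$, may vary with $n$ while $C$ stays fixed. The letter $C'$ denotes constants that depend on neither $n$ nor $\sigma$.

> **C1** The density of $\tau$ is $\sigma^{-r}h(\tau/\sigma)$, where $h\le C$, $h(0)\ge1/C$ and $|h(a)-h(0)|\le C\|a\|$. Also $\|f_t\|\le C$, and any $r$ of $f_1,\dots,f_T$ have determinant at least $1/C$ in absolute value.
>
> **C2** The vector $\epsilon=(\epsilon_1,\dots,\epsilon_T)$ is independent of $\tau$, and $E\|\epsilon\|^{r+1}\le C$.
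>
> **C3** Given $(\tau,\epsilon)$, the pair $(d_1,x_1)$ has law $p_1(\cdot\mid\tau,\epsilon,\tau/\sigma)$. For every value of the last argument, $d_1=I(f_1'\tau>0)$ whenever $|f_1'\tau|>|\epsilon_1|+C$. For $t\ge2$, $x_t$ has a positive density $p_t(\cdot\mid H_{t-1},\tau/\sigma)$ given $(\tau,\epsilon,H_{t-1})$. Replacing the last argument $a$ of any $p_t$ by $0$ changes it by at most $C\|a\|$ in total variation.

Condition C2 allows time effects, time-varying scales and any serial dependence. Condition C3 asks little of the first outcome except that a large effect dominates it. The covariates may depend on the entire observed past, and on the effect measured in its own units. For instance, the correlation between $\tau$ and $x_t$ may stay fixed as $\sigma$ grows.

Call a pattern $d\in\{0,1\}^T$ *regular* if some $a\in\mathbb R^r$ satisfies $(2d_t-1)f_t'a>0$ for all $t$, and *rare* otherwise. Let $\mathcal R$ be the set of rare patterns.

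Up to scale there is one relation $\sum_{t\le r+1}c_tf_t=0$, and no $c_t$ vanishes. Put $s=1$ if $(d_1,\dots,d_{r+1})$ equals $(I(c_t>0))_{t\le r+1}$ or its complement, and $s=0$ otherwise. These are the only two starts that no regular pattern extends. For an additive effect, the rare patterns are the nonconstant ones and $s=I(d_1\ne d_2)$. With individual trends, $s=1$ means a start of $010$ or $101$.

Let $Q$ be the $\sigma$-finite measure obtained from the model by giving $\tau$ the constant density $h(0)$ and setting the last argument of every $p_t$ to $0$. By Lemma 1, $\sigma^rP$ is close to $Q$ on the rare patterns.

> **C4** On the rare patterns, $H_T$ has a density $\nu$ under $Q$, with $1/C\le\nu\le C$. As a function of the covariates, $\nu$ has Hölder norm at most $C$, of a fixed order $\alpha>kT/2$.

Write $|\nu|$ for the total mass of $\nu$, and put $\pi=\nu/|\nu|$. This is the limiting density of the observations with a rare pattern. Its marginal and conditional densities are also denoted by $\pi$. Integrals over histories include sums over outcomes.

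### 2.1 Identification with $r+3$ periods

*Case I* is the general model with $T\ge r+3$. Let $D(y)=I(\eta_{T-1}+\gamma d_{T-2}+y'\beta>0)$ be the outcome that period $T-1$ would have if its covariate were $y$. For a fixed $v=(y,x)$ and $j=0,1$, put
$$
F_j(v)=|\nu|^{-1}\,Q\{s=1,\ D(y)=j,\ \eta_T+\gamma j+x'\beta>0\}.
$$

**Proposition 1.** Under C1–C4 in Case I, for almost every $v$ in the support of $(x_{T-1},x_T)$,
$$
F_j(v)=\int_{s=1}\pi(H)\,\pi(d_{T-1}=j\mid H,y)\,\pi(d_T=1\mid H,y,j,x)\,dH, \tag{2}
$$
where $H=H_{T-2}$. Moreover,
$$
F_0(y,x)+F_1(y,x-\gamma e)\ \text{ does not depend on } y. \tag{3}
$$

Thus $F_0$ and $F_1$ are observable. The parameter $\gamma$ is the shift of the last covariate that erases the influence of the previous one.

### 2.2 Identification with three periods

*Case II* has $r=1$, $f_t=1$ and $T\ge3$, and requires that $p_T$ does not depend on $d_1$. It covers strictly exogenous covariates and feedback from the latest outcome. Now $v=x$, and $F_0,F_1$ denote the entry flow and minus the exit flow when the last covariate is set to $x$:
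$$
\begin{aligned}
F_0(x)&=|\nu|^{-1}Q\{d_{T-1}=0,\ \eta_T+x'\beta>0\},\\
F_1(x)&=-|\nu|^{-1}Q\{d_{T-1}=1,\ \eta_T+\gamma+x'\beta\le0\}.
\end{aligned} \tag{4}
$$
Let $z$ be $H_{T-1}$ with $d_1$ deleted, and put
$$
\rho(z,x)=\frac{E_\pi(d_T-d_{T-1}\mid z,x_T=x)}{E_\pi(s\mid z,x_T=x)}.
$$
Up to sign, this is the ratio of switches in the last period to switches in the second.

**Proposition 2.** Under C1–C4 in Case II, for almost every $x$ in the support of $x_T$,
$$
F_j(x)=E_\pi\{s\,I(d_{T-1}=j)\,\rho(z,x)\}. \tag{5}
$$
Moreover,
$$
F_0(x)+F_1(x-\gamma e)=\frac{h(0)}{|\nu|}\,x'\beta+\text{constant}. \tag{6}
$$

Serial correlation and the initial condition can bend both flow curves. By (6) they bend them in the same way, and only state dependence shifts one relative to the other.

### 2.3 Joint estimation of $\gamma$ and $\beta$

Fix a smooth product density $\varphi$ on $\mathbb R^k$ that is positive exactly on $(-b_T+\bar\gamma/2,\ b_T-\bar\gamma/2)^k$. Define
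$$
\omega(y,x)=(e'y)\,\varphi(x)\ \text{ in Case I},\qquad
\omega(x)=\Big(\frac{\partial_1^2\{(e'x)^l\varphi(x)\}}{l!}\Big)_{l\ge0}\in\ell^2\ \text{ in Case II}.
$$
Shifts by $e$ and derivatives $\partial_l$ act on the $x$ part of $v$, and $y$ is integrated over its box. For a weight $w$ and $|g|\le\bar\gamma$, put
$$
L(w,g)=\int w(v)\{F_0(v+ge/2)+F_1(v-ge/2)\}\,dv .
$$
The weight $\omega$ annihilates the function in (3), respectively (6). Also, $F_j$ depends on $x$ only through $x'\beta$. Hence
$$
L(\omega,\gamma)=0,\qquad L(\partial_l\varphi,0)=\beta_l\,L(\partial_1\varphi,0). \tag{7}
$$
Eliminating $F_1$ by (3) or (6) gives, more generally,
$$
L(\omega,g)=(g-\gamma)\int\omega(v)\int_0^1\partial_1F_0\big(v+\{\gamma-g/2+t(g-\gamma)\}e\big)\,dt\,dv. \tag{8}
$$
We need the equations in (7) to be informative.

> **C5** $\|L(\omega,g)\|\ge|g-\gamma|/C$ for $|g|\le\bar\gamma$, and $|L(\partial_1\varphi,0)|\ge1/C$.

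In Case I, $\partial_1F_0$ is nonincreasing in $e'y$, so the integral in (8) is never positive and C5 is a relevance condition. Proposition 3 verifies C5 in both cases for Gaussian errors with any nonsingular covariance matrix.

To estimate $L$, write $w_g(v)=w(v+(d_{T-1}-\tfrac12)ge)$. In Case I, let $q_1=\pi(x_{T-1}\mid H_{T-2})$, $q_2=\pi(x_T\mid H_{T-1})$ and $m(x)=\pi(d_T=1\mid H_{T-1},x)$. Put
$$
U=\int w_g(x_{T-1},x)\,m(x)\,dx,\qquad V(y)=E_\pi(U\mid H_{T-2},x_{T-1}=y),
$$
and define the score
$$
\psi_\pi(w,g)=s\Big[\frac{w_g(x_{T-1},x_T)\{d_T-m(x_T)\}}{q_1q_2}+\frac{U-V(x_{T-1})}{q_1}+\int V(y)\,dy\Big].
$$
In Case II, let $q=\pi(x_T\mid z,s=1)$ and define
$$
\psi_\pi(w,g)=\frac{w_g(x_T)}{q}\{d_T-d_{T-1}-s\rho(z,x_T)\}+s\int w_g(x)\rho(z,x)\,dx .
$$

The estimator has four steps.

1. Discard the individuals who show one of the $2\sum_{l<r}\binom{T-1}{l}$ most frequent patterns. Treat the other patterns as $\mathcal R$, which also determines $s$. Let $N$ be the number of individuals left.
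2. Split these individuals into two halves. On each half, estimate $\pi$ by the piecewise polynomial $\hat\pi$ of Lemma 3.
3. Let $\hat L(w,g)$ be the average of $\psi_{\hat\pi}(w,g)$ over the $N$ individuals, using for each the $\hat\pi$ from the other half.
4. Set
$$
\hat\gamma\in\arg\min_{|g|\le\bar\gamma}\|\hat L(\omega,g)\|,\qquad
\hat\beta_l=\frac{\hat L(\partial_l\varphi,0)}{\hat L(\partial_1\varphi,0)},
$$
with $\hat\beta_l$ truncated to $[-2C,2C]$.

If a step is undefined, put $\hat\theta=0$. The procedure uses no knowledge of $\sigma$, $h$, the factors, the feedback or the error law.

Let $\dot L=\partial_gL(\omega,\gamma)$ and $\Sigma_n=E_\pi\zeta\zeta'$, where
$$
\zeta_1=-\frac{\langle\dot L,\psi_\pi(\omega,\gamma)\rangle}{\|\dot L\|^2},\qquad
\zeta_l=\frac{\psi_\pi(\partial_l\varphi-\beta_l\partial_1\varphi,\,0)}{L(\partial_1\varphi,0)}\quad(2\le l\le k).
$$

**Theorem 1.** Assume C1–C5, in Case I or Case II.

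(i) Uniformly over these populations,
$$
E\|\hat\theta-\theta\|\le C'\big\{(\sigma^r/n)^{1/2}+\sigma^{-1}\big\}.
$$

(ii) Suppose that $n/\sigma^r\to\infty$, $n/\sigma^{r+2}\to0$, $|\gamma|\le\bar\gamma-1/C$ and $\Sigma_n\to\Sigma$. Then $\sqrt N(\hat\theta-\theta)$ converges in distribution to $N(0,\Sigma)$. The sample second moment of the estimated $\zeta$ is consistent for $\Sigma$.

**Remark 1.** (i) The regime $r=1$, $\sigma\asymp\sqrt n$ of Gao, Bergsma and Yao lies within part (ii), and the rate there is theirs.

(ii) In Case II, state dependence can also be estimated in units of probability. By C1, the average causal effect of the previous state, at any covariate value $x$ in the support, is
$$
P(\eta_T+\gamma+x'\beta>0)-P(\eta_T+x'\beta>0)=\gamma h(0)/\sigma+O(\sigma^{-2}).
$$
By (6) and Lemma 1 this equals $-\gamma P(\mathcal R)L(\partial_1\varphi,\gamma)+O(\sigma^{-2})$. The three factors are estimated by $\hat\gamma$, $N/n$ and $\hat L(\partial_1\varphi,\hat\gamma)$.

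## 3 Lower bounds

When $r\ge2$, a fixed fraction of individuals change state, and the estimator discards nearly all of them. The next result shows that this costs nothing in rate.

**Theorem 2.** Fix $r,k,T$ as in Case I or Case II, and let $C$ be large enough. There are $c>0$ and $\sigma_0$ such that, for all $n$ and all $\sigma\ge\sigma_0$,
$$
\inf_{\tilde\gamma}\ \sup\ E|\tilde\gamma-\gamma|\ \ge\ c\min\big\{1,\ (\sigma^r/n)^{1/2}+\sigma^{-1}\big\}.
$$
The infimum is over all estimators, and the supremum is over populations satisfying C1–C5. The bound still holds if $\beta$, the factors and the error law are known, there is no feedback, and $d_1$ follows (1) with $d_0=0$.

**Corollary.** For sequences with $\sigma\ge\sigma_0$, uniformly consistent estimation of $\gamma$ is possible if and only if $\sigma\to\infty$ and $\sigma^r/n\to0$.

For an additive effect, the number of periods is also sharp.

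**Theorem 3.** Let $r=k=1$, $f_t=1$ and $\bar\gamma=1$, and read C5 with the flows (4) and the weight of Case II. Consider either of the following settings:

(i) $T=2$, with no feedback;

(ii) $T=3$, with $p_3$ allowed to depend on $d_1$.

For suitable boxes and $C$, and all large $\sigma$, there are two populations satisfying C1–C5 whose data have the same law and whose values of $\gamma$ differ by a fixed positive amount.

**Remark 2.** Some bound on $\gamma$ in terms of the covariate range is needed at every $T$. Take an additive effect, let $d_1$ follow (1) with $d_0=0$, and suppose that $|x_t'\beta|\le b$ and $\gamma\ge4b$. Put $y_t=x_t'\beta+\epsilon_t$. By induction, $d_t=I(\tau+z_t>0)$, where
$$
z_1=y_1,\qquad z_t=\operatorname{median}(z_{t-1},\,y_t,\,y_t+\gamma).
$$
This is the play operator of Krasnosel'skii and Pokrovskii (1989). Let $z_t^0$ be the path with zero covariates, so that $|z_t-z_t^0|\le b$.

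If $z_{t-1}^0-\epsilon_t\ge2b$, then $z_{t-1}\ge y_t$, and lowering the endpoint $y_t$ does not change the median. Otherwise $z_{t-1}\le y_t+\gamma$, and raising the endpoint $y_t+\gamma$ does not change it. So for any $\delta>0$, replacing $\gamma$ by $\gamma+\delta$ and $\epsilon_t$ by $\epsilon_t-\delta I(z^0_{t-1}-\epsilon_t\ge2b)$, $t\ge2$, changes no outcome. The new errors are functions of $\epsilon$ alone. In particular, without covariates $\gamma=0$ cannot be distinguished from any positive value.

## 4 Two examples

The first example is the probit model with unknown serial correlation. Let $\epsilon=\tilde\epsilon+\varsigma G$, where $\varsigma>0$ and $G$ is a standard normal vector independent of $(\tau,\tilde\epsilon)$. Every nonsingular Gaussian vector has this form, as does every finite mixture of such vectors.

**Proposition 3.** Assume C1–C3 with such errors. Let $x_1$ have a density $p_1(\cdot\mid\tau/\sigma)$ given $(\tau,\epsilon)$, and let $d_1=I(f_1'\tau+x_1'\beta_0+\epsilon_1>0)$ for some $\beta_0$. Suppose that, at last argument $0$, all the covariate densities are positive and infinitely differentiable on the closed boxes. Then C4 and C5 hold in both cases, with a constant that depends on neither $\sigma$ nor $\gamma\in[-\bar\gamma,\bar\gamma]$.

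The second example shows that $\sigma$ need not be postulated. Under a shape restriction, it is the reciprocal of the observed share of movers.

**Proposition 4.** Take an additive effect and let $X=(x_1,\dots,x_T)$ have a positive density. Let $\epsilon$ satisfy C2 and be independent of $(\tau,X)$. Let $d_1$ be a function of $(\tau,x_1,\epsilon)$ that is dominated by a large effect as in C3. Put $\varpi=P(\mathcal R)$, and suppose that for every value of $X$:

- the density of $\tau$ given $X$ is log-concave;
- each constant pattern has conditional probability at least $1/C$;
- $P(\mathcal R\mid X)\le C\varpi$, and $P(\mathcal R\mid\tau,X)\ge c(|\tau|)$ for a fixed positive decreasing function $c$.

If $\varpi$ is small enough, C1 and C3 hold with $\sigma=1/\varpi$ and a constant that does not depend on $\varpi$.

Under C4 and C5, the estimation error in such a population is therefore at most $C'\{(n\varpi)^{-1/2}+\varpi\}$. The location, scale and shape of the effects may all vary with the covariates in an unknown way.

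## Appendix

Throughout, $u_t=2d_t-1$.

**Lemma 1.** Assume C1–C3. If $d$ is rare, then
$$
\|\tau\|\le C'\max_t(-u_tf_t'\tau)\quad\text{for all }\tau\in\mathbb R^r. \tag{9}
$$
On the rare patterns, the measures of $H_T$ under $\sigma^rP$ and $Q$ differ by at most $C'/\sigma$ in total variation.

**Proof.** If $d$ is rare, the separating hyperplane theorem puts $0$ in the convex hull of the vectors $u_tf_t$. By Carathéodory's theorem, $\sum_{t\in J}\lambda_tu_tf_t=0$ with all $\lambda_t>0$ and $|J|\le r+1$. By C1, $|J|=r+1$, and Cramer's rule bounds the ratios $\lambda_t/\lambda_{t'}$.

Let $M=\max_t(-u_tf_t'\tau)$. Each $u_tf_t'\tau$ is at least $-M$. The relation then shows that it is at most $C'M$ for $t\in J$. Using C1 again gives (9).

Put $\xi=1+\|\epsilon\|$. Under both $P$ and $Q$, the realised pattern satisfies $u_tf_t'\tau\ge-C'\xi$ for all $t$. So a rare pattern requires $\|\tau\|\le C'\xi$. Given $(\tau,\epsilon)$, the laws of $H_T$ under $P$ and $Q$ differ by at most $TC\|\tau\|/\sigma$, as one sees by changing one $p_t$ at a time. Also $|h(\tau/\sigma)-h(0)|\le C\|\tau\|/\sigma$. The distance is therefore at most
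$$
C'\,E\int_{\|\tau\|\le C'\xi}\frac{\|\tau\|}{\sigma}\,d\tau\le\frac{C'E\xi^{r+1}}{\sigma}.\qquad\square
$$

Write $\bar P=P(\cdot\mid\mathcal R)$. With C4, Lemma 1 gives, for $\sigma\ge C'$,
$$
P(\mathcal R)\asymp\sigma^{-r},\qquad\|\bar P-\pi\|_{TV}\le C'/\sigma. \tag{10}
$$

**Lemma 2.** For $\sigma\ge C'$, step 1 recovers $\mathcal R$ with probability at least $1-C'\exp(-n/C')$.

**Proof.** A set of $T$ hyperplanes through the origin in general position divides $\mathbb R^r$ into $2\sum_{l<r}\binom{T-1}{l}$ open cones (Cover, 1965). This is the number of regular patterns.

The factors allowed by C1 form a compact set. On that set, regularity of a given $d$ is an open condition. So is rarity, because the strictly positive relation in Lemma 1 survives small perturbations. By compactness, $\max_{\|a\|=1}\min_tu_tf_t'a\ge1/C'$ whenever $d$ is regular.

Its cone therefore contains a ball of radius $1/C'$ on which $h\ge1/(2C)$ and all $u_tf_t'a\ge1/C'$. If $\tau/\sigma$ lies in this ball and $\xi<\sigma/C'$, the pattern is $d$. Thus regular patterns have probability at least $1/C'$, while rare ones have probability at most $C'\sigma^{-r}$. Hoeffding's inequality finishes the proof. $\square$

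**Lemma 3.** Take a sample of size of order $N$ from $\bar P$. Cut the covariate space into congruent boxes with sides of order $\ell=N^{-1/(2\alpha+kT)}$. For each rare pattern, project the empirical measure on the piecewise polynomials of degree at most $\alpha$. Truncate the result to a fixed interval $[1/C',C']$ that contains the range of $\pi$, and call it $\hat\pi$. Then
$$
E\|\hat\pi-\pi\|_2^2\le C'\varrho^2,\qquad\varrho^2=N^{-2\alpha/(2\alpha+kT)}+\sigma^{-1}.
$$

**Proof.** Let $K$ be the projection and $\mathbb P$ the empirical measure. Write
$$
K\mathbb P-\pi=K(\mathbb P-\bar P)+K(\bar P-\pi)+(K\pi-\pi)=\Delta_1+\Delta_2+\Delta_3.
$$
The kernel of $K$ is bounded by $C'\ell^{-kT}$ and vanishes between different boxes. Hence $E\|\Delta_1\|_2^2\le C'/(N\ell^{kT})$, and $\|\Delta_2\|_1\le C'/\sigma$ by (10). Taylor's theorem gives $\|\Delta_3\|_\infty\le C'\ell^\alpha$. After truncation, $|\hat\pi-\pi|^2\le3(\Delta_1^2+C'|\Delta_2|+\Delta_3^2)$. Integrating gives the bound. $\square$

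**Proof of Proposition 1.** Since $T-2\ge r+1$, $s$ is a function of $H=H_{T-2}$, and every continuation of $s=1$ is rare. Under $Q$, the densities of the last two covariates do not depend on $(\tau,\epsilon)$. So on $s=1$,
$$
\pi(H,y,j,x,l)=\pi(H)\,p_{T-1}(y\mid H,0)\,p_T(x\mid H,y,j,0)\;Q\{D(y)=j,\ I(\eta_T+\gamma j+x'\beta>0)=l\mid H\}.
$$
Successive marginalisation shows that the product of the two conditional probabilities in (2) is the last factor with $l=1$. This proves (2). Adding the events for $j=0$ and $j=1$ gives
$$
F_0(y,x)+F_1(y,x-\gamma e)=|\nu|^{-1}Q\{s=1,\ \eta_T+x'\beta>0\}.\qquad\square
$$

**Proof of Proposition 2.** Under $Q$, $x_T$ has density $p_T(\cdot\mid z,0)$ given $(\tau,\epsilon,d_1,z)$. Every continuation of $s=1$ is rare, so $q=p_T(x_T\mid z,0)$. Every pattern with $d_T\ne d_{T-1}$ is also rare. Hence, for bounded $w$, integrating over $x_T$ first gives
$$
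E_\pi\Big\{\frac{w(x_T)}{q}I(d_{T-1}=j)(d_T-d_{T-1})\Big\}=\int w(x)F_j(x)\,dx.
$$
By the definition of $\rho$, we may replace $d_T-d_{T-1}$ on the left by $s\rho(z,x_T)$. The left side then becomes $\int w(x)E_\pi\{sI(d_{T-1}=j)\rho(z,x)\}\,dx$, which proves (5).

By (4),
$$
|\nu|\{F_0(x)+F_1(x-\gamma e)\}=\int\{I(\eta_T+x'\beta>0)-d_{T-1}\}\,dQ.
$$
The integral is finite, since the integrand vanishes for $|\tau|>C'\xi+|x'\beta|$. Under $Q$, $\eta_T$ has the constant density $h(0)$. Subtracting the value at $x=0$ therefore leaves $h(0)x'\beta$. $\square$

**Lemma 4.** Let $\hat\pi$ take values in $[1/C',C']$. Let $w$ be bounded and vanish when $x$ is outside the support of $\varphi$. Then $\psi_{\hat\pi}=\psi_{\hat\pi}(w,g)$ is bounded, and uniformly in $|g|\le\bar\gamma$,
$$
\|\psi_{\hat\pi}-\psi_\pi\|_2\le C'\|\hat\pi-\pi\|_2,\qquad
\|E_\pi\psi_{\hat\pi}-L(w,g)\|\le C'\|\hat\pi-\pi\|_2^2 .
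$$

**Proof.** Let $p=\pi(d_{T-1}\mid H_{T-2},x_{T-1})$. Each of $q_1,q_2,m,p,q,\rho$ is a ratio of sums of marginals of $\pi$, with denominator bounded below. Each is therefore bounded and Lipschitz in $\pi$ for the $L^2$ norm. This gives the first two claims.

In Case I, take expectations of the three terms of the score and subtract $L$, using (2). The result is
$$
\int_{s=1}\pi(H)\sum_{d_{T-1}}w_g\Big\{\Big(\frac{q_1q_2}{\hat q_1\hat q_2}-1\Big)p\,(m-\hat m)+\Big(\frac{q_1}{\hat q_1}-1\Big)(p-\hat p)\,\hat m\Big\}\,dv\,dH.
$$
In Case II, (5) gives instead
$$
\int\pi(z,s=1)\,w_g\Big(\frac{q}{\hat q}-1\Big)(\rho-\hat\rho)\,dx\,dz.
$$
Both are products of two estimation errors, and the Cauchy–Schwarz inequality applies. $\square$

**Proof of Theorem 1.** The estimator is bounded, so we may assume $\sigma\ge C'$. By Lemma 2 we may also treat $\mathcal R$ as known. Given $N\ge2$, the retained observations are a sample from $\bar P$, with empirical measure $\mathbb P_N$. Write
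$$
\hat L-L=(\mathbb P_N-\bar P)\psi_\pi+R .
$$
The first term has expected norm at most $C'N^{-1/2}$. A half sample with empirical measure $\mathbb P$ contributes to $R$, in proportion to its size,
$$
(\mathbb P-\bar P)(\psi_{\hat\pi}-\psi_\pi)+(\bar P-\pi)\psi_{\hat\pi}+(E_\pi\psi_{\hat\pi}-L).
$$
Condition on the other half, which determines $\hat\pi$. By (10) and Lemmas 3 and 4, the expected norms of these three terms are at most $C'N^{-1/2}\varrho$, $C'/\sigma$ and $C'\varrho^2$.

Differentiating in $g$ replaces $w$ by $(d_{T-1}-\frac12)\partial_1w$, and the proof of Lemma 4 is unchanged. So the same bounds hold for the first two derivatives. On an interval, $\sup\|F\|\le C'\int(\|F\|+\|F'\|)$. Since $\alpha>kT/2$, we obtain
$$
E\Big[\sup_g\big\{\|\hat L-L\|+\|\partial_g\hat L-\partial_gL\|\big\}\,\Big|\,N\Big]\le C'(N^{-1/2}+\sigma^{-1}). \tag{11}
$$

(i) By C5, (7) and the definition of $\hat\gamma$,
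$$
|\hat\gamma-\gamma|\le C\|L(\omega,\hat\gamma)\|\le2C\sup_g\|\hat L(\omega,g)-L(\omega,g)\|.
$$
By C5 and the truncation, $|\hat\beta_l-\beta_l|$ is at most a constant times the sum of the errors in its numerator and denominator. Finally, $N$ is binomial with mean of order $n/\sigma^r$, so $E(N\vee1)^{-1/2}\le C'(\sigma^r/n)^{1/2}$. Now (11) proves (i).

(ii) Here $N\to\infty$ and $N/\sigma^2\to0$ in probability, so $R=o_p(N^{-1/2})$. With probability tending to one, $\hat\gamma$ is interior and satisfies $\langle\partial_g\hat L(\omega,\hat\gamma),\hat L(\omega,\hat\gamma)\rangle=0$. By (11), $\partial_g\hat L(\omega,\hat\gamma)=\dot L+o_p(1)$ and
$$
\hat L(\omega,\hat\gamma)=\hat L(\omega,\gamma)+(\hat\gamma-\gamma)\dot L+o_p(N^{-1/2}).
$$
Condition C5 gives $\|\dot L\|\ge1/C$. Solving for $\hat\gamma$, and linearising the ratios $\hat\beta_l$, yields
$$
\hat\theta-\theta=(\mathbb P_N-\bar P)\zeta+o_p(N^{-1/2}).
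$$
The vector $\zeta$ is bounded and has mean zero under $\pi$. By (10), its covariance under $\bar P$ tends to $\Sigma$. Lindeberg's theorem gives the limit. By Lemma 4 and (11), the estimated $\zeta$ converges to $\zeta$ in empirical mean square, which proves the last claim. $\square$

**Proof of Proposition 3.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\tilde\eta_t=f_t'\tau+\tilde\epsilon_t$. Then
$$
\nu=h(0)\prod_tp_t(x_t\mid H_{t-1},0)\;E\int\prod_t\Phi\{u_t(\tilde\eta_t+\gamma d_{t-1}+x_t'\beta)/\varsigma\}\,d\tau,
$$
with $d_0=0$ and with $\beta_0$ in the first factor. By (9), some factor has argument at most $C'(1+\|\tilde\epsilon\|)-\|\tau\|/C'$. Now $\Phi$ and all its derivatives are bounded and have Gaussian decay at $-\infty$. So we may differentiate under the integral any number of times. Thus $\nu$ is positive and smooth in the covariates and in $\gamma$, which gives C4.

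By dominated convergence, the integral in (8) is continuous in $(\gamma,g)$. By compactness, it suffices to show that it never vanishes.

In Case I,
$$
|\nu|\,\partial_1F_0(y,x)=\int s\,\Phi\Big(-\frac{\tilde\eta_{T-1}+\gamma d_{T-2}+y'\beta}{\varsigma}\Big)\frac1\varsigma\,\phi\Big(\frac{\tilde\eta_T+x'\beta}{\varsigma}\Big)\,dQ .
$$
This is positive and strictly decreasing in $e'y$. The integral in (8) is therefore negative.

In Case II,
$$
|\nu|\,\partial_1F_0(x)=\int(1-d_{T-1})\,\varsigma^{-1}\phi\{(\tilde\eta_T+x'\beta)/\varsigma\}\,dQ.
$$
As a function of $e'x$, this is a bounded function convolved with a normal density, so it is real analytic. Its limits at $-\infty$ and $+\infty$ are $0$ and $h(0)$, since $d_{T-1}=I(\tau>0)$ for $|\tau|>C'\xi$. These properties survive the averaging in (8) over $t$ and over the other coordinates of $x$. If the integral in (8) vanished, the second derivative of this average would be orthogonal to all polynomials, for a positive weight on an interval. The average would then be affine on that interval, and hence on $\mathbb R$. This contradicts its limits.

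In both cases $\partial_1F_0>0$ and $\partial_1F_1\ge0$. So $L(\partial_1\varphi,0)<0$, and compactness completes C5. $\square$

**Proof of Theorem 2.** *The base population.* Fix factors as in C1. Take $\beta=e$ and uniform covariates $X$. Let $\tau/\sigma$ be standard normal, with density $h_0$, and independent of $X$.

Number the rare patterns $i(d)=1,\dots,|\mathcal R|$. Choose $a_*$ with $|f_t'a_*|\ge2$ for all $t$, and put $\tau_d=K\,i(d)\,a_*$ for a large constant $K$. Draw a type $d$ uniformly from $\mathcal R$, independently of $(\tau,X)$, and set
$$
\epsilon_t=K(2d_t-1)-f_t'\tau_d+G_t .
$$
Proposition 3 applies to this population. Write $P_\gamma(d\mid X)$ for its pattern probabilities. Integrating over $\|\tau\|\le1$ shows that each is at least $\sigma^{-r}/C'$.

Given $\tau$, the $\gamma$-derivative of a pattern probability is a sum of products, each with a factor $\phi(f_t'\tau+O(1))$. For rare $d$, (9) also bounds each product by $C'\exp(-\|\tau\|^2/C')$. Hence
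$$
|P_\delta(d\mid X)-P_0(d\mid X)|\le
\begin{cases}C'\delta\sigma^{-r},&d\text{ rare},\\ C'\delta\sigma^{-1},&d\text{ regular}.\end{cases} \tag{12}
$$

*The perturbations.* For rare $d$, let $B_d$ be a fixed smooth probability density on the unit ball around $\tau_d$. For regular $d$, take a fixed smooth probability density with compact support inside the open cone of $d$, and let $B_d$ be its dilation by $\sigma$. Let $M_{d'd}(X)$ be the probability of $d'$ when $\tau\sim B_d$ and $\gamma=\delta$.

Let $K\to\infty$ with $\tau\sim B_d$ and $d$ rare. With probability tending to one, type $d$ shows the pattern $d$, and every other type shows the regular pattern of $a_*$ or $-a_*$. So the block of $M$ indexed by rare patterns tends to $I/|\mathcal R|$, uniformly in $X$ and $\delta$. Fix $K$ so that this block has a bounded inverse and $K\|a_*\|\ge2$.

The columns of $M$ indexed by regular patterns equal the corresponding unit vectors up to $O(\exp(-\sigma^2/C'))$. For large $\sigma$, $M^{-1}$ is therefore bounded. Its block with rare rows and regular columns is $O(\exp(-\sigma^2/C'))$.

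We compare the base population at $\gamma=0$ with populations in which $\gamma=\delta$ and $\tau$ has conditional density
$$
\sigma^{-r}h_0(\tau/\sigma)+\sum_d\lambda_d(X)B_d(\tau). \tag{13}
$$

*The term $1/\sigma$.* Take $\delta=1/\sigma$ and $\lambda=M^{-1}(P_0-P_\delta)$. The columns of $M$ sum to one, so $\sum_d\lambda_d=0$. By (12), $\lambda_d=O(\sigma^{-r-1})$ for rare $d$ and $\lambda_d=O(\sigma^{-2})$ for regular $d$.

The ratio of (13) to the base density is thus $1+O(1/\sigma)$, and it equals $1$ for $\|\tau\|<1$. So (13) is a density, and the ratio is $1+O(\|\tau/\sigma\|)$. Conditions C1 and C3 follow. The perturbation does not alter $Q$, so C4 and C5 hold. By the choice of $\lambda$, the data have exactly the same law as under $\gamma=0$. Every estimator therefore has risk at least $1/(2\sigma)$ in one of the two populations.

*The term $(\sigma^r/n)^{1/2}$.* Take $\lambda_d=0$ for rare $d$, and $\lambda_d=P_0(d\mid X)-P_\delta(d\mid X)$ for regular $d$. Then change one regular $\lambda_d$ by $O(\delta\sigma^{-r})$ to make the sum zero. Again (13) is a density and C1–C5 hold.

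Every pattern probability now differs from $P_0$ by $O(\delta\sigma^{-r})$. The chi-square divergence for one individual is thus at most $C'\delta^2\sigma^{-r}$. Take $\delta=c\min\{1,(\sigma^r/n)^{1/2}\}$ with $c$ small. The laws of the two samples are then within $1/2$ in total variation, and every estimator has risk at least $\delta/4$ under one of them. $\square$

**Lemma 5.** Take an additive effect, $d_1=I(\tau>0)$ and bounded errors. Prescribe $\gamma$, $h(0)>0$, and bounded positive covariate densities at last argument $0$, with $x_1$ uniform. For large $\sigma$, some population satisfying C1–C3 has these ingredients, and the law of its data depends only on $\nu$ and $\sigma$. It has no feedback if the prescribed densities have none.

**Proof.** Use the prescribed ingredients unchanged on $|\tau/\sigma|\le a_0$, for a small fixed $a_0$. For large $\sigma$, all movers lie in this region, so their density is exactly $\nu/\sigma$. The region contributes at most $C'a_0$ to the density of $X$ on each constant pattern.

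Raise both of these densities to the common constant that makes the total mass one. To do so, add individuals with $\tau/\sigma$ uniform on $[1,2]$ or on $[-2,-1]$. Give their covariates the missing density, independently of $\epsilon$. The inequalities in C1 and C3 hold for large $C$, because nothing varies on $[-a_0,a_0]$. $\square$

**Proof of Theorem 3.** By Lemma 5, it is enough to find two sets of ingredients with the same $\nu$. Let $b_1=b_T=1$. Let $Z$ be bounded with mean zero and with density $(3+z)/24$ on $[-2,2]$. Put
$$
A(x)=E(x-Z)_+,\qquad B(x)=E(Z-x)_+=A(x)-x.
$$

(i) The first population has $\gamma=\delta$, $\epsilon_2=-Z$, $h(0)=1$ and $p_2=1/2$. Apart from a common constant factor, $\nu$ equals $A(x_2)$ on the pattern $01$ and $B(x_2+\delta)$ on $10$.

On $[-1,1]$, $A(x)-B(x+\delta)$ is a polynomial of degree at most two that tends to $x$ as $\delta\to0$. For small $\delta$ it has one zero $x_\delta$ there, and
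$$
\lambda(x)=\frac{x-x_\delta}{A(x)-B(x+\delta)}
$$
tends to $1$ in $C^\infty[-1,1]$. Put $A_*=\lambda A$ and $B_*=\lambda B(\cdot+\delta)$, so that $A_*-B_*=x-x_\delta$. Fix $\delta>0$ so small that $A_*$, its first three derivatives, $B_*$ and $-B_*'$ are positive on $[-1,1]$.

Let $Z_*$ have density $A_*''$ on $[-1,1]$. Give it an atom of mass $A_*'(-1)$ at $-1-A_*(-1)/A_*'(-1)$, and an atom of mass $-B_*'(1)$ at $1-B_*(1)/B_*'(1)$. The total mass is one. Matching second derivatives and boundary values shows that, on $[-1,1]$,
$$
E(x-Z_*)_+=A_*(x),\qquad E(Z_*-x)_+=B_*(x).
$$
The second population has $\gamma=0$, $\epsilon_2=-Z_*$ and $h(0)p_2(x)=1/\{2\lambda(x)\}$. It has the same $\nu$.

Condition C4 is clear. In both populations $F_0'$ and $F_0'''$ are bounded below on the range of arguments in (8). The first component of $\omega$ is $\varphi''$, so integration by parts gives C5.

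(ii) Let $b_2=1/4$, $h(0)=1$, $\gamma\in[1/2,1]$ and $\kappa\ge3$. Let $(\epsilon_2,\epsilon_3)$ take each of the forms
$$
(-\tfrac14,-Z),\qquad(-\tfrac14,-\kappa),\qquad(-8-\gamma,-4),\qquad(8,\ 4-\gamma)
$$
with probability $1/4$. Under the first two forms $d_2=d_1$. Then $\nu$ is $W/4$ times the covariate densities, with $W$ as follows.

| Pattern | $W$ |
|---|---|
| 001 | $A(x_3)$ |
| 110 | $B(x_3+\gamma)+\kappa-x_3-\gamma$ |
| 100 | $4-x_3$ |
| 101 | $4-x_2+x_3$ |
| 010 | $4+x_2-x_3$ |
| 011 | $4+x_3$ |

Only the entry for $110$ involves $(\gamma,\kappa)$; call it $W_{\gamma,\kappa}$. The first population has $(\gamma,\kappa)=(1/2,3)$ and uniform covariates. The second has $\gamma=1$ and uniform covariates, except that
$$
p_3(x\mid d_1=d_2=1)=\frac{W_{1/2,3}(x)}{2W_{1,\kappa}(x)}.
$$
The integral of this function exceeds one at $\kappa=3$ and tends to zero as $\kappa\to\infty$. So it is a density for some $\kappa$, and the two populations then have the same $\nu$. Condition C4 is clear. In both, $4|\nu|F_0(x)=A(x)+4+x$ on $[-2,2]$, so C5 follows as in (i). $\square$

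**Proof of Proposition 4.** Fix $X$. Let $\lambda$ and $\Lambda$ be the conditional density and distribution function of $\tau$, and put $\mu=\min(\Lambda,1-\Lambda)$. Log-concavity of $\lambda$ makes $\lambda\circ\Lambda^{-1}$ concave on $(0,1)$, since its derivative is $(\log\lambda)'\circ\Lambda^{-1}$. As this concave function is nonnegative,
$$
\mu(\tau)\sup\lambda\le\lambda(\tau),\qquad|(\log\lambda)'(\tau)|\le\lambda(\tau)/\mu(\tau). \tag{14}
$$

Choose $M$ with $P(|\epsilon_1|+C\ge M)\le1/(2C)$. Both values of $d_1$ have conditional probability at least $1/C$. Hence $\Lambda(M)$ and $1-\Lambda(-M)$ are at least $1/(2C)$. Also $\Lambda(M)-\Lambda(-M)\le C\varpi/c(M)$. So for small $\varpi$, $\mu\ge1/(4C)$ on $[-M,M]$.

The first inequality in (14) now gives $\sup\lambda\le C'\varpi$ and $\sup\lambda\le4C\lambda(0)$. It follows that $\mu\ge1/(8C)$ on $|\tau|\le1/(C'\varpi)$. The second inequality gives $|(\log\lambda)'|\le C'\varpi$ there.

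With $\sigma=1/\varpi$, we thus have $h\le C'$ and $\lambda(\sigma a)/\lambda(0)=1+O(|a|)$ for $|a|\le1/C'$, uniformly in $X$. By Bayes' rule, this gives the Lipschitz bounds in C1 and C3 for such $a$. For larger $a$ they are automatic.

Finally, a mover has $|\tau|\le C'\xi$. So $\varpi\le C'E\sup\lambda\le C'E\lambda(0)=C'\varpi h(0)$, and $h(0)\ge1/C'$. $\square$
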